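# Uniform Distributed Compressed Sensing of Positive Signals with an Iterated-Logarithmic Number of Nodes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In distributed compressed sensing, each node of a network takes $M$ linear measurements of its own signal in $\mathbb R^N$, and all signals share a support of size $S$. We ask how many nodes are needed if one fixed set of matrices must identify the support of *every* ensemble of positive signals. For fixed $S$ and every $M<2S$, we show that the answer is
$$\Theta\big(\log^{(h)}N\big),\qquad h=\Big\lceil \frac{M}{2S-M}\Big\rceil,$$
where $\log^{(h)}$ is the $h$ times iterated logarithm. Without positivity, $(\log N)^{1-o(1)}$ nodes are needed throughout the same range. As a by-product, $\Theta(\log\log\log N)$ straight-line drawings of the complete graph on $N$ vertices are necessary and sufficient for every two independent edges to be disjoint in one of them.

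**Keywords:** Distributed compressed sensing, Positive signals, Uniform support recovery, Stepping-up, Geometric Ramsey theory.

## 1. INTRODUCTION

Golbabaee and Vandergheynst,[1] building on Baron et al.,[2] showed that Thresholding finds the joint support of a fixed ensemble of positive signals once $MK$ is of order $S\log N$, where $K$ is the number of nodes and the dynamic range and noise level are fixed. Positivity enters their proof as a technical assumption. Later guarantees for node-dependent matrices allow arbitrary signs, but the gains they establish again concern fixed or random signals.[3,4] In this paper we ask what positivity is worth when the matrices must work for all ensembles at once.

Two uniform guarantees are classical, and neither uses positivity. One node suffices if $M\ge 2S$, and superimposed codes[5] give $K=O(\log N)$ for any $M$. Nodes that share one matrix gain nothing in the worst case.[6] For a single node, positivity is known to permit convex decoding from $2S+1$ measurements.[7] We determine the order of $K$ for every $M<2S$. Positivity changes nothing up to $M=S$, lowers $K$ to $\log\log N$ at $M=S+1$, and lowers it to $\log^{(2S-1)}N$ at $M=2S-1$.

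The closest methods come from geometric Ramsey theory. We use the geometric form of the Erdős–Hajnal stepping-up construction, due to Conlon et al.[8] and Eliáš et al.,[9] together with coordinate stretching in the spirit of Bukh et al.[10] Those Ramsey results concern long homogeneous subsequences of one configuration. Our problem concerns $2S$ points in many configurations, as in Spencer's $\log\log N$ bound for scrambling linear orders.[11] Obtaining the exact value of $h$ takes two further ingredients: a gluing lemma for the construction, and a Nash equilibrium argument for the converse.

## 2. SIGNAL MODEL

We use the noiseless version of the model in [1]. An *ensemble* consists of signals $x(1),\dots,x(K)\in\mathbb R^N$ with the same support $\Lambda$, where $|\Lambda|=S$. It is *positive* if all entries on $\Lambda$ are positive. Their sizes are unrestricted. Node $k$ sends
$$y(k)=\Phi(k)x(k),\qquad \Phi(k)\in\mathbb R^{M\times N}. \tag{1}$$

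Supports $\Lambda\ne\Lambda'$ are *confusable* if they carry positive ensembles with identical measurements. Equivalently, each $\ker\Phi(k)$ contains a vector that is positive on $\Lambda\setminus\Lambda'$, negative on $\Lambda'\setminus\Lambda$, and zero outside $\Lambda\cup\Lambda'$.

Let $K_+(N,S,M)$ be the least $K$ for which some choice of matrices has no confusable pair. Define $K_\pm(N,S,M)$ likewise, using all ensembles. Throughout, $1\le M<2S$ and $h=\lceil M/(2S-M)\rceil$, so $h=1$ exactly when $M\le S$.

Logarithms have base two, $E_s$ is the $s$-fold iterate of $t\mapsto2^t$, and $[N]=\{1,\dots,N\}$. Asymptotic statements refer to $N\to\infty$. Implied constants, and the constants $C,C',C''$, depend only on $S$.

## 3. A JOINT DECODER AND A CLASS OF SENSING MATRICES

When no pair is confusable, the following decoder finds the support of every positive ensemble.

**Decoding**

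1. Find the $S$-set $\hat\Lambda$ for which all the systems $\Phi_{\hat\Lambda}(k)\theta(k)=y(k)$ have positive solutions.
2. Estimate the coefficients by $\hat\theta(k)=\Phi_{\hat\Lambda}^\dagger(k)y(k)$.

Our matrices are built with two operations.

**Gluing**

Let $\Psi,\Psi'$ have columns $\psi_u,\psi'_u$ indexed by a finite set $U$ of integers. For $\lambda>1$, their *gluing* is the matrix with stacked columns
$$(\psi_u,\ \lambda^u\psi'_u),\qquad u\in U. \tag{2}$$

**Stepping up**

Now let $U$ be the vertex set of the complete binary tree with $2^n$ leaves. Number each vertex after its left subtree and before its right subtree. Let $\ell(u)\in\{0,\dots,n\}$ be the height of $u$, so that leaves have height zero.

For $L>1$, the *step-up* of $\Psi$ has one more row than $\Psi$, and one column for each leaf $a$:
$$\phi_a=(1,p_a),\qquad p_a=\sum_{u:\ a\text{ is in the right subtree of }u}L^{\ell(u)}\psi_u. \tag{3}$$
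If leaves $a<b$ have lowest common ancestor $u$, then for fixed $\Psi$ and $L\to\infty$,
$$p_b-p_a=L^{\ell(u)}\big(\psi_u+o(1)\big). \tag{4}$$

## 4. MAIN RESULTS AND ANALYSIS

We begin with the construction.

**THEOREM 4.1.** *For $1\le M<2S$,*
$$K_+(N,S,M)=O(\log^{(h)}N),\qquad K_\pm(N,S,M)=O(\log N). \tag{5}$$

The second bound is the classical one, included for comparison.

**Corollary 1.** If $S<M<2S$, then $O(\log^{(h)}N)$ nodes suffice for the decoder to recover all the signals of every positive ensemble exactly.

The proof uses the following notions and two lemmas.

**DEFINITION 4.2.** *A* pattern *labels some column indices, called its points, by a sign $\pm$ or a star $*$. Its* weight *is the number of signs plus twice the number of stars.*

*A vector* conforms *to a pattern if it is nonnegative at each $+$, nonpositive at each $-$, and zero at all unlabelled indices. A matrix* excludes *the pattern if its kernel contains no nonzero conforming vector.*

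*A $(d,K,c)$-*design *for a class of patterns is a nonempty list of at most $K$ matrices with $d$ rows, such that each pattern is excluded by at least a fraction $c$ of the list.*

Exclusion is invariant under positive scaling of rows and columns. It also survives small perturbations, because the conforming unit vectors form a compact set. Hence we may always put the matrices of a design in *general position*, meaning that any $d$ or fewer columns are independent.

For classes $\mathcal P_1,\mathcal P_2$, let $\mathcal P_1\oplus\mathcal P_2$ consist of the unions $P_1\cup P_2$ in which all points of $P_1$ precede those of $P_2$ and one of the following holds:

- (a) $P_1\in\mathcal P_1$ and $P_2\in\mathcal P_2$.
- (b) $P_2\in\mathcal P_2$, the last point of $P_1$ is a star, and replacing that star by either sign gives a member of $\mathcal P_1$.
- (c) $P_1\in\mathcal P_1$, the first point of $P_2$ is a star, and replacing that star by either sign gives a member of $\mathcal P_2$.

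**LEMMA 4.3.** *Suppose that, for $i=1,2$, the class $\mathcal P_i$ has a $(d_i,K,c)$-design and each of its patterns contains a sign. Then $\mathcal P_1\oplus\mathcal P_2$ has a $(d_1+d_2,\lceil32K/c^2\rceil,c^2/4)$-design.*

*Proof.* Put both designs in general position, and glue $\Psi$ from the first to $\Psi'$ from the second. Given a real $t$, multiply the lower rows by $\lambda^{-t}$ and each column $u>t$ by $\lambda^{t-u}$. As $\lambda\to\infty$, the result tends to the matrix $G^t$ with columns
$$(\psi_u,0)\ \text{ if }u<t,\qquad(\psi_t,\psi'_t)\ \text{ if }u=t,\qquad(0,\psi'_u)\ \text{ if }u>t.$$
There are finitely many patterns. So for one large $\lambda$, the gluing excludes every pattern that is excluded by some $G^t$.

In case (a), take $t$ strictly between the two parts. Then $G^t$ excludes $P_1\cup P_2$ whenever $\Psi$ excludes $P_1$ and $\Psi'$ excludes $P_2$.

In case (b), let $t$ be the last point of $P_1$, and let $\Psi'$ exclude $P_2$. Consider the solutions of
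$$\alpha\psi'_t+\Psi'w=0,\qquad w\text{ conforming to }P_2. \tag{6}$$
Suppose that $(1,w)$ and $(-1,w')$ are both solutions. Exclusion gives $w+w'=0$, so $w$ is supported on the stars of $P_2$. By general position, there must then be at least $d_2$ stars. Their columns span $\mathbb R^{d_2}$, and together with a signed column they yield a nonzero conforming kernel vector. This is a contradiction.

Thus there is a sign $\tau$ such that $\tau\alpha\ge0$ in all solutions of (6). Suppose that $\Psi$ excludes $P_1$ with its last star replaced by $\tau$. Let $v\in\ker G^t$ conform to $P_1\cup P_2$. The lower rows give $\tau v_t\ge0$. The upper rows then give $v=0$ on $P_1$, after which the lower rows give $v=0$ on $P_2$. Moreover, one value of $\tau$ serves at least half of the matrices $\Psi'$ that exclude $P_2$. Case (c) is symmetric.

In every case, the successful pairs $(\Psi,\Psi')$ therefore contain a product set of density at least $c^2/2$. There are at most $4^K$ product sets. Sample $K'=\lceil32K/c^2\rceil$ pairs independently and uniformly. By Chernoff's bound, a given set of this density receives fewer than $c^2K'/4$ samples with probability at most $e^{-c^2K'/16}<4^{-K}$. Hence some sample works for all of them. ∎

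Call tree vertices $u_1<\dots<u_j$ a *string* if, of any two consecutive ones, one is an ancestor of the other. A *peak* is a vertex $u_i$, $1<i<j$, that is higher than both $u_{i-1}$ and $u_{i+1}$. Let $\mathcal Q_j$ be the class of patterns on strings of length $j$ with stars at the peaks and arbitrary signs elsewhere. Two peaks are never consecutive, so
$$\mathcal Q_{i+j}\subseteq\mathcal Q_i\oplus\mathcal Q_j. \tag{7}$$

**LEMMA 4.4.** *For each pattern $P$ of weight $m\ge2$ on the leaves, there is $Q\in\mathcal Q_{m-1}$ with the following property. If $\Psi$ excludes $Q$, then its step-up excludes $P$ for all large $L$.*

*Proof.* List the points of $P$ as $a_0\le\dots\le a_{m-1}$, with each star listed twice. For $1\le i<m$, let $u_i$ be the lowest common ancestor of $a_{i-1}$ and $a_i$, which is the leaf itself if they coincide. We have $u_i\le a_i\le u_{i+1}$, and no leaf is listed three times. Hence the $u_i$ are distinct and form a string.

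Put $\ell_i=\ell(u_i)$ and $\ell_0=\ell_m=\infty$. Then $a_i$ carries a sign exactly when $\ell_i,\ell_{i+1}>0$. Define $Q(u_i)$ by the first applicable rule:
$$Q(u_i)=\begin{cases}+&\text{if }\ell_i=0,\\ P(a_i)&\text{if }\ell_i<\ell_{i+1},\\ -P(a_{i-1})&\text{if }\ell_i<\ell_{i-1},\\ *&\text{otherwise.}\end{cases} \tag{8}$$
The stars are exactly the peaks, so $Q\in\mathcal Q_{m-1}$.

Suppose that, along a sequence $L\to\infty$, the step-up has a nonzero kernel vector conforming to $P$. Write $v_i$ for its entry at $a_i$, splitting the entry at a star equally between the two copies. Set $s_i=\sum_{j\ge i}v_j$, so that $s_m=0$. The first row gives $s_0=0$, and summation by parts in the other rows gives
$$\sum_{i=1}^{m-1}s_i\,(p_{a_i}-p_{a_{i-1}})=0. \tag{9}$$

For $1\le i<m$, put $w_i=L^{\ell_i}s_i$ if $\ell_i>0$, and $w_i=0$ otherwise. Every entry of the kernel vector at a point of $P$ is a difference of two sums $s_i$ with $\ell_i>0$. Thus $w\neq0$. Normalize so that $\|w\|=1$, and pass to a subsequence on which $w\to w^*$. By (4) and (9), $\sum_iw_i^*\psi_{u_i}=0$.

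If $0<\ell_i<\ell_{i+1}$, then $L^{\ell_i}v_i=L^{\ell_i}(s_i-s_{i+1})\to w_i^*$. If $0<\ell_i<\ell_{i-1}$, then $L^{\ell_i}v_{i-1}\to-w_i^*$. By (8), the unit vector $w^*$ conforms to $Q$. So $\Psi$ does not exclude $Q$. ∎

**Proof of Theorem 4.1.** We proceed in four steps.

1. *The logarithmic bound.* Take $C\log N$ random $0/1$ rows. By a union bound, there is an outcome in which, for every set of at most $2S$ indices and every member $i$, some row equals one at $i$ and zero on the rest of the set. Give one row to each node. Applied to $\Lambda\cup\Lambda'$ and $i\in\Lambda\setminus\Lambda'$, this property distinguishes the two supports whatever the signs. This proves the bound on $K_\pm$ and the case $h=1$.

2. *The induction.* We prove the following by induction on $g\ge2$, with constants depending on $g,r,m$.

   > If $r\ge1$ and $m\ge rg+1$, then the patterns of weight $m$ on $[N]$ have an $(m-r,\,O(\log^{(g)}N),\,\Omega(1))$-design in which every first row consists of ones.

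   We may assume $N=2^n$. The only input needed is a
   $$\big(g-1,\ O(\log^{(g-1)}n),\ \Omega(1)\big)\text{-design} \tag{10}$$
   for the patterns on $\{0,\dots,n\}$ with $g$ signs and no stars. For $g\ge3$, this is the induction hypothesis with $r=1$ and $m=g$. For $g=2$, a random $\pm1$ row excludes a given pattern with probability $1/2$. Chernoff's bound then shows that $O(\log n)$ rows suffice.

   Say that a class of patterns on the tree has *cost* $d$ if it has a $(d,O(\log^{(g-1)}n),\Omega(1))$-design. By Lemma 4.3, costs add under $\oplus$. A union of boundedly many classes of cost $d$ has cost $d$: repeat the lists until their lengths are within a factor of two, and concatenate them. The all-ones row shows that $\mathcal Q_1$ has cost $1$.

3. *The class $\mathcal Q_g$ has cost $g-1$.* First consider strings without a peak. Their heights decrease to a minimum and then increase. All their vertices therefore lie on the path from the lowest one to the root, and have distinct heights. Assigning column $\ell(u)$ of each matrix in (10) to the vertex $u$ handles these patterns.

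   Next let $\mathcal T$ consist of the members $(\sigma,*,\sigma')$ of $\mathcal Q_3$. For a matrix with columns $(1,\xi(u))$, a kernel vector on $u_1,u_2,u_3$ satisfies
   $$v_1\big(\xi(u_1)-\xi(u_2)\big)+v_3\big(\xi(u_3)-\xi(u_2)\big)=0.$$
   For $\xi(u)=\ell(u)$, both differences are negative, which excludes the patterns with $\sigma=\sigma'$. For $\xi(u)=u$, they have opposite signs, which excludes those with $\sigma=-\sigma'$. So $\mathcal T$ has cost $2$.

   A member of $\mathcal Q_g$ with a peak at position $p$ lies in $(\mathcal Q_{p-2}\oplus\mathcal T)\oplus\mathcal Q_{g-p-1}$, with factors of length zero omitted. This class has cost $(p-2)+2+(g-p-1)=g-1$, as required.

4. *Conclusion.* Split a string of length $m-1$ into $r$ blocks of length $g$ and $m-1-rg$ single vertices. By (7), $\mathcal Q_{m-1}$ has cost $m-1-r$. Step up each matrix of this design with a large $L$. Lemma 4.4 then completes the induction.

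   For $M>S$, take $g=h$, $m=2S$ and $r=2S-M$. This is allowed because $rh<M+r=2S$, and it gives matrices with $M$ rows. Given $\Lambda\ne\Lambda'$, put $+$ on $\Lambda\setminus\Lambda'$, put $-$ on $\Lambda'\setminus\Lambda$, and put $*$ on $\Lambda\cap\Lambda'$. This pattern has weight $2S$, so some node excludes it and the pair is not confusable. ∎

Corollary 1 follows by putting the final matrices in general position, which makes every $\Phi_\Lambda(k)$ injective.

We now show that no choice of real matrices does better.

**THEOREM 4.5.** *For $1\le M<2S$,*
$$K_+(N,S,M)=\Omega(\log^{(h)}N),\qquad K_\pm(N,S,M)=\Omega\Big(\frac{\log N}{\log\log N}\Big). \tag{11}$$
*If $M>S$, the first bound holds even when only disjoint supports must be distinguished.*

**Corollary 2.** Let $S\le d\le2S-2$. The least number of maps $[N]\to\mathbb R^d$ such that any two disjoint $S$-sets have disjoint convex hulls under one of them is $\Theta(\log^{(h)}N)$, with $h=\lceil(d+1)/(2S-d-1)\rceil$.

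Indeed, a map $a\mapsto p_a$ corresponds to the matrix with columns $(1,p_a)$, and the matrices constructed above have this form.

For the proof of Theorem 4.5 we use Nash's theorem that every finite game has a mixed equilibrium,[12] and the following form of the $\varepsilon$-net theorem.[13]

**THEOREM 4.6.** *Let $\nu$ be a probability measure on a finite set, and let $\mathcal R$ be a family of subsets of VC-dimension at most $D$. For $0<\varepsilon\le1/2$, some set of $O_D(\varepsilon^{-2})$ points meets every $R\in\mathcal R$ with $\nu(R)>\varepsilon$.*

We also need three lemmas. The first removes degeneracies.

**LEMMA 4.7.** *Let $n\ge M$ and $N\ge(2Kn^M)^{KM+1}$. For any $\Phi(1),\dots,\Phi(K)$, there are an $n$-set $X\subseteq[N]$ and $M\times n$ matrices $\tilde\Phi(k)$ in general position such that $\ker\tilde\Phi(k)\subseteq\ker\Phi_X(k)$.*

*Proof.* Put $\eta=1/(2Kn^M)$ and $B=[N]$. As long as some $\Phi(k)$ has smaller rank on a subset of $B$ of size at least $\eta|B|$ than on $B$, replace $B$ by that subset. The sum of the ranks drops each time, so there are at most $KM$ replacements. At the end, $|B|\ge1/\eta\ge2n$.

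Let $\rho_k$ be the rank of $\Phi_B(k)$. Choose $n$ distinct indices of $B$ one at a time. At each step, for each $k$, avoid the spans of all sets of fewer than $\rho_k$ columns already chosen. Each span contains fewer than $\eta|B|$ columns of $B$, so at most $Kn^M\eta|B|=|B|/2$ indices are forbidden. A choice is therefore always available.

On the resulting set $X$, any $\rho_k$ columns of $\Phi(k)$ are independent. To obtain $\tilde\Phi(k)$, take a basis of the row space of $\Phi_X(k)$ and append $M-\rho_k$ generic rows. ∎

The second lemma is a standard consequence of the Erdős–Rado argument.[14]

**LEMMA 4.8.** *Let $1\le s\le2S$, $m\le2^{CK}$ and $\log q\le2^{CK}$. For a suitable $C'$, every $q$-coloring of the $s$-subsets of an ordered set of size at least $E_s(C'K)$ has an $m$-subset within which the color of an $s$-set depends only on its minimum.*

*Proof.* The case $s=1$ is trivial. For $s\ge2$, let $t-1$ be a size that suffices for $s-1$. Select $z_1<\dots<z_t$ as follows. Take the least remaining element. Classify the other remaining elements by the colors they form with all $(s-1)$-sets of selected elements, and keep the largest class.

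There are at most $q^{t^{s-1}}$ classes at each step. An initial size of $(2q)^{t^s}\le E_s(C'K)$ is therefore enough. The color of an $s$-set of selected elements is determined by its first $s-1$ elements. Apply induction to this induced coloring on $z_1,\dots,z_{t-1}$. ∎

The third lemma uses a determinant argument familiar from the block $P$-matrices of Cottle and Dantzig.[15]

**LEMMA 4.9.** *Split the columns of an $M\times(M+r)$ matrix $\Phi$ into nonempty consecutive groups $G_1,\dots,G_r$. Suppose that all minors obtained by deleting one column from each group have the same nonzero sign. Let $\sigma$ be a $\pm1$ vector that alternates within each group. Then some $v\in\ker\Phi$ has $\sigma_iv_i>0$ for all $i$.*

*Proof.* Otherwise, separating the kernel from this open orthant gives a nonzero $f$ in the row space with $\sigma_if_i\ge0$ for all $i$. Let $f^j$ be the restriction of $f$ to $G_j$, extended by zero. If that restriction vanishes, use the restriction of $\sigma$ instead.

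Append the rows $f^1,\dots,f^r$ to $\Phi$. The resulting square matrix is singular, because $f$ is a sum of some of the new rows. By Laplace expansion, its determinant is, up to sign,
$$\sum_{i_1\in G_1,\dots,i_r\in G_r}\ \prod_{j=1}^r\big((-1)^{i_j}f^j_{i_j}\big)\ \det\Phi_{[M+r]\setminus\{i_1,\dots,i_r\}}.$$
All nonzero terms have the same sign, and at least one term is nonzero. This is a contradiction. ∎

**Proof of Theorem 4.5.** Steps 1 and 2 treat the easier cases, and Steps 3–6 treat positive signals with $M>S$.

1. *Arbitrary signs.* Suppose $N\ge(2K(2S)^M)^{KM+1}$, and apply Lemma 4.7 with $n=2S$. Any $M+1$ columns of $\tilde\Phi(k)$ have a dependence with no zero coefficient. A generic vector of $\ker\tilde\Phi(k)$ thus has no zero entry. Splitting $X$ into two $S$-sets gives two ensembles with different supports and identical measurements. This proves the bound on $K_\pm$.

2. *Positive signals with $M\le S$.* Start with $A=\emptyset$ and $B=[N]$. Classify each $i\in B$ by the set of nodes at which column $i$ lies in the span of the columns of $A$, and keep the largest of the $2^K$ classes. Then, $S-1$ times, move an element from $B$ to $A$ and repeat this classification.

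   By induction, at each node either all columns of $B$ lie in the span of those of $A$, or none does and the columns of $A$ are independent. At the end, in the second case, the quotient of $\mathbb R^M$ by this span has dimension $M-S+1\le1$. It is thus a line, on which the columns of $B$ are nonzero.

   If $N\ge2^{CK}$, then $|B|>2^K$. Two indices $i,j\in B$ then have the same sign on all these lines, so $A\cup\{i\}$ and $A\cup\{j\}$ are confusable.

3. *Preparation for $M>S$.* Put $r=2S-M$. Since $r<M\le rh$, we can write $M=h_1+\dots+h_r$ with $1\le h_j\le h$. Define
   $$t_1=2^K+1,\qquad t_j=2^K(t_1\cdots t_{j-1})^2+1,\qquad m=t_r+h=2^{O(K)}. \tag{12}$$

   Let $C'$ be a large integer and suppose $N\ge E_h(C''K)$, with $C''$ large in terms of $C'$. Because $h\ge2$, Lemma 4.7 applies with $n=rE_h(C'K)$. We may therefore work with matrices in general position, indexed by consecutive intervals $X_1<\dots<X_r$ of size $E_h(C'K)$.

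   For $h_j$-sets $T_j\subseteq X_j$, let $\chi_k(T_1,\dots,T_r)\in\{\pm1\}$ be the sign of the corresponding minor of $\Phi(k)$. We seek subsets on which every $\chi_k$ depends only on the minima of the $T_j$. Applying Lemma 4.8 to one interval after another would stack the towers. We instead select all $r$ subsets simultaneously.

4. *A game.* Player $j$ chooses an $m$-set $Y_j\subseteq X_j$. A *context* for this player is a tuple $\omega=(T_i)_{i\ne j}$ of $h_i$-sets $T_i\subseteq X_i$. It is *present* if $T_i\subseteq Y_i$ for all $i\ne j$. Player $j$ *loses* if
   $$\chi_k(T,\omega)\ne\chi_k(T',\omega)$$
   for some $k$, some present context $\omega$, and some $h_j$-sets $T,T'\subseteq Y_j$ with equal minima. Each player minimizes the probability of losing.

   We claim that, against any mixed strategies of the others, player $j$ has a choice that loses with probability at most $1/(2r)$. Let $\nu$ be the law of a context obtained by drawing the other players' sets and then a uniform present context. Put $\varepsilon=1/(2rKm^{3M})$.

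   For fixed $k$, consider the sets
   $$R_k(T,T')=\{\omega:\chi_k(T,\omega)\ne\chi_k(T',\omega)\}.$$
   Each is the set where a product of two determinants is negative. That product is a polynomial of degree at most $2M$ in the at most $M^2$ entries of the columns indexed by $\omega$. These polynomials lie in a vector space of bounded dimension, so the family has bounded VC-dimension. Theorem 4.6 gives a net of $O(\varepsilon^{-2})$ contexts for each $k$.

   Color each $h_j$-set $T\subseteq X_j$ by the signs $\chi_k(T,\omega)$, for all $k$ and all $\omega$ in the $k$th net. The number $q$ of colors satisfies $\log q=O(K\varepsilon^{-2})=2^{O(K)}$, independently of $C'$. Let $Y_j$ be the $m$-set provided by Lemma 4.8.

   If $T,T'\subseteq Y_j$ have equal minima, then $R_k(T,T')$ misses the $k$th net, and so has measure at most $\varepsilon$. At most $m^M$ contexts are present. Hence the probability that some present context lies in $R_k(T,T')$ is at most $m^M\varepsilon$. A union bound over $k,T,T'$ gives $Km^{3M}\varepsilon=1/(2r)$, which proves the claim.

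   At a Nash equilibrium, each player therefore loses with probability at most $1/(2r)$. So there is an outcome $(Y_1,\dots,Y_r)$ in which nobody loses. Changing one $T_j$ at a time shows that, on these sets, $(\chi_1,\dots,\chi_K)$ depends only on $(\min T_1,\dots,\min T_r)$.

5. *A monochromatic box.* The first $t_j$ elements of $Y_j$ all occur as minima. We thus have a $2^K$-coloring of a $t_1\times\dots\times t_r$ grid. It contains a monochromatic box $\prod_j\{a_j,b_j\}$ with $a_j<b_j$. Indeed, by induction each slice in the last direction contains a box of one dimension less. By (12), two slices contain the same box in the same color.

   Let $G_j$ consist of $a_j$, $b_j$ and the last $h_j-1$ elements of $Y_j$. Every $h_j$-subset of $G_j$ has minimum $a_j$ or $b_j$. Hence the groups $G_j$ satisfy the hypothesis of Lemma 4.9 at every node.

6. *Balancing the signs.* The group sizes sum to $M+r=2S$, so an even number of them are odd. Choose $\sigma$ to alternate within each group, starting with $+$ in exactly half of the odd groups. Then $\sigma$ has $S$ entries of each sign. By Lemma 4.9, these two disjoint $S$-sets are confusable. Avoiding confusion therefore requires $N<E_h(C''K)$, which proves (11). ∎

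## 5. DISCUSSION

Theorems 4.1 and 4.5 together give
$$K_+(N,S,M)=\Theta\big(\log^{(\lceil M/(2S-M)\rceil)}N\big). \tag{13}$$
A further logarithm appears each time $M$ exceeds one of the thresholds $S,\ \tfrac43S,\ \tfrac32S,\ \tfrac85S,\dots$. For the sparsity $S=5$ simulated in [1], the orders are as follows.

| $M$ | 1–5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|
| $K_+$ | $\log N$ | $\log^{(2)}N$ | $\log^{(3)}N$ | $\log^{(4)}N$ | $\log^{(9)}N$ | $1$ |

The case $S=d=2$ of Corollary 2 is the statement on drawings in the abstract. For comparison, separating all pairs of independent edges takes $\Theta(\log N)$ placements of the vertices on a line,[16] and $\Omega(\log\log N)$ placements in convex position.[17]

The gain requires designed matrices. With independent Gaussian or Bernoulli entries, two given disjoint supports are confusable at one node with probability at least some $p(S)>0$. This follows from sign symmetry in the Gaussian case and from coinciding columns in the Bernoulli case. Considering $\lfloor N/(2S)\rfloor$ independent pairs shows that these matrices need $\Omega(\log N)$ nodes with high probability.

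Equation (13) counts exact real measurements. The stacked columns must be distinct, so entries with $b$ bits force $MKb\ge\log N$. Our matrices have entries of widely different sizes, and we claim no useful stability under noise. The converse relies on the unrestricted dynamic range of the signals. The dependence of the constants on $S$ remains open, as does the factor $\log\log N$ between our bounds on $K_\pm$ for $S<M<2S$.
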